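\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Generalization Bound for\\Differentially Private Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the high-probability generalization bound of He, Wang, and Tao for $(\eps,\delta)$-differentially private learning algorithms. The proof has two steps. We first resample one of the $N$ training examples and find that the tail probability $p(t)$ of the generalization error satisfies $(1+t)\,p(t)\le e^{\eps}p(t-1/N)+\delta$. We then iterate this inequality and sum a geometric series. The argument starts from the definition of differential privacy and needs no auxiliary mechanism, composition theorem, posterior distribution, or concentration inequality. It recovers the bound with $4\eps$ in place of $9\eps$ and with half the required sample size. It also applies, with the same constants, to statistics of low sensitivity.
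\end{abstract}

\textbf{Keywords:} learning theory, differential privacy, generalization, tail recursion.

\section{Introduction}

A learning algorithm generalizes when its performance on the training sample predicts its performance on new data. It is differentially private when no single training example has much influence on its output. The second property implies the first, whatever the size of the model. On average, this follows at once by exchanging a training example with a fresh one. The work lies in obtaining a bound that holds with high probability.

He, Wang, and Tao \cite[Theorem 1]{hwt} base their study of iterative algorithms on such a bound: on a large enough sample, the empirical and expected risks of an $(\eps,\delta)$-differentially private algorithm differ by less than $9\eps$, except with probability below $\frac{e^{-\eps}\delta}{\eps}\ln\frac2\eps$. Like Nissim and Stemmer \cite{ns}, they run the algorithm on many databases, privately select a run that overfits, and derive a contradiction.

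We show that the exchange of one example is already enough. Let $p(t)$ be the probability that the empirical risk on $N$ examples exceeds the expected risk by at least $t$. We proceed in two steps: (1) we carry out the exchange on this event, whose threshold it moves by at most $1/N$, and obtain
\[
(1+t)\,p(t)\le e^{\eps}\,p(t-1/N)+\delta;
\]
and (2) we iterate this inequality, which is a contraction once $1+t>e^{\eps}$.

Section \ref{sec:background} discusses earlier work, and Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the bounds, outlines the proof, and compares it with existing proofs. Section \ref{sec:app} treats low-sensitivity statistics, and Section \ref{sec:conclusion} concludes. The complete proof of the main theorem is Appendix \ref{app:main}, which relies on no cited result.

\section{Background}
\label{sec:background}

High-probability generalization bounds under differential privacy come mainly from four approaches: (1) Dwork et al.\ \cite{dfhprr} estimate moments of the empirical risk; (2) the \emph{monitor} argument amplifies an on-average bound by selecting among many independent runs \cite{ns,bnsssu,fs,hwt}; (3) Jung et al.\ \cite{jung} and Steinke, Nasr, and Jagielski \cite{snj} study the posterior distribution of the sample given the output; and (4) change-of-measure arguments compare the joint law of sample and output with the product of its marginals. A recent bound of the fourth kind \cite[Proposition 8]{lfg} has a term of order $N\sqrt{\delta/\eps}$ in its failure probability, so it does not yield the theorem considered here.

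Our proof draws on earlier ideas. Exchanging one example is the standard device of algorithmic stability \cite{be}. Jung et al.\ \cite{jung} apply privacy on a bad event, which in their case is determined by the output alone. Arratia and Baxendale \cite[Lemma 2.1]{ab} prove concentration by iterating
\[
x\,\PP[X\ge x]\le \E[X]\,\PP[X\ge x-c],
\]
an inequality valid when $X$ has a $c$-bounded size-bias coupling; see also \cite{cgj}. Our recursion is an analogue of theirs, and we iterate it as they do. In the privacy literature, the closest recursion we know is that of Mahloujifar, Melis, and Chaudhuri \cite{mmc}. It concerns the number of input coordinates that an auditor guesses correctly when the input is uniform over a finite alphabet, and they extract tail bounds from it numerically. What we add is a recursion for the generalization error itself, for an arbitrary bounded loss and data distribution.

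\section{Notations and Preliminaries}
\label{sec:prelim}

The training sample $S=(z_1,\dots,z_N)$ consists of $N\ge1$ independent draws from an arbitrary distribution $\mathcal D$ on a space $\mathcal Z$. A randomized algorithm $\A$ maps $S$ to a hypothesis $\A(S)\in\mathcal H$. The loss is a measurable function $l:\mathcal H\times\mathcal Z\to[0,1]$, the same range as in \cite{hwt}. The expected risk, empirical risk, and generalization error of a hypothesis $h$ are
\[
\R(h)=\E_{z\sim\mathcal D}\,l(h,z),\qquad
\hat\R_S(h)=\frac1N\sum_{i=1}^N l(h,z_i),\qquad
G(h,S)=\hat\R_S(h)-\R(h).
\]
Thus $|G|\le1$, and for fixed $h$, changing one example changes $G(h,S)$ by at most $1/N$. We write
\[
p(t)=\PP\big[G(\A(S),S)\ge t\big],
\]
where the probability is over both the sample and the algorithm.

\begin{definition}[Differential Privacy; cf.\ \cite{dr}]
\label{def:dp}
The algorithm $\A$ is $(\eps,\delta)$-differentially private if, whenever two fixed samples $S$ and $S'$ differ in at most one position, every measurable $B\subset\mathcal H$ satisfies
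\[
\PP[\A(S)\in B]\le e^{\eps}\,\PP[\A(S')\in B]+\delta.
\]
\end{definition}

\section{Generalization Bounds for Differentially Private Algorithms}
\label{sec:main}

We first treat an arbitrary private algorithm and then record the consequence for iterative ones.

\subsection{From Privacy Preservation to Generalization}

The theorem to be proved is the following.

\begin{theorem}[High-Probability Generalization Bound; cf.\ \cite{hwt}, Theorem 1]
\label{thm:main}
Let $0<\eps<2$ and $0<\delta\le1$. If $\A$ is $(\eps,\delta)$-differentially private and $N\ge\frac{2}{\eps^2}\ln\left(\frac{16}{e^{-\eps}\delta}\right)$, then
\[
\PP\left[\left|\hat\R_S(\A(S))-\R(\A(S))\right|<9\eps\right]>1-\frac{e^{-\eps}\delta}{\eps}\ln\left(\frac2\eps\right).
\]
\end{theorem}

The parameter ranges are implicit in \cite{hwt}. For $\eps=0$ or $\delta=0$ no finite $N$ meets the hypothesis, and for $\eps\ge2$ the right-hand side is at least $1$, so the inequality cannot hold.

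We deduce Theorem \ref{thm:main} from a bound that holds at every sample size.

\begin{theorem}[Generalization Bound for Every Sample Size]
\label{thm:all}
Let $\eps>0$ and $\delta\ge0$. If $\A$ is $(\eps,\delta)$-differentially private, then
\begin{equation}
\label{eq:all}
\PP\big[\,|G(\A(S),S)|\ge4\eps\,\big]\le 2e^{-N\eps^2}+\frac{2e^{-\eps}\delta}{\eps}.
\end{equation}
\end{theorem}

\subsubsection{Proof Skeleton}

The proof has two stages, both carried out in full in Appendix \ref{app:main}.

\textbf{Stage 1: Prove a recursion for the tail probability.}

\begin{lemma}[Tail Recursion]
\label{lem:rec}
If $\A$ is $(\eps,\delta)$-differentially private, then for every $t\ge0$,
\[
(1+t)\,p(t)\le e^{\eps}\,p(t-1/N)+\delta.
\]
\end{lemma}

We apply privacy to the loss on one training example, multiplied by the indicator of $\{G\ge t\}$. Resampling that example turns its loss into the expected risk and lowers the threshold by at most $1/N$.

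\textbf{Stage 2: Iterate the recursion.}

Only $\eps\le1/4$ needs an argument. Between $t=3\eps$ and $t=4\eps$, each step of length $1/N$ multiplies the tail by at most $e^{-\eps}$ and adds at most $e^{-2\eps}\delta$. There are about $N\eps$ steps, which accounts for the first term of eq.~\eqref{eq:all}. The additive errors form a geometric series, which accounts for the second. Substituting the sample size gives Theorem \ref{thm:main}.

\subsubsection{Comparison with Existing Results}

\textbf{Comparison of the proofs.}

The proofs in \cite{ns,hwt} begin with an on-average bound for algorithms on about $\eps/\delta$ databases and convert it into a bound in probability. They then build an algorithm that would contradict it, using a holdout sample, Hoeffding's inequality, the privacy and utility of the exponential mechanism, and composition. Bassily et al.\ \cite[Theorem 7.2]{bnsssu} streamline this argument but retain the multiple databases and the private selection.

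The simplest earlier approach we know is that of Jung et al.\ \cite{jung}. They show that the \emph{posterior mean} of the empirical risk is close to the expected risk. A second argument, based on resampling the data from the posterior, relates that mean to a released answer which is assumed to be accurate on the sample. Theorem \ref{thm:main} concerns the empirical risk itself, and $\A$ releases no such answer. One can make it release a noisy one, at the cost of a noise mechanism, its tail bound, and a composition step. Their direct concentration argument is for $\delta=0$, and they note that extending it loses a factor of $N$ in $\delta$. Steinke, Nasr, and Jagielski \cite[Appendix B]{snj} work through binary inputs and stochastic domination by a binomial variable, with a further analysis for $\delta>0$.

The present proof has none of these components. Lemma \ref{lem:rec} controls the sampling fluctuation and the effect of $\delta$ together, and its proof is only a few lines longer than that of the on-average bound.

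\textbf{Comparison of the bounds.}

Under their respective conditions on the parameters, Nissim and Stemmer \cite{ns} obtain error $13\eps$ with failure probability $\frac{2\delta}{\eps}\ln\frac2\eps$, and Bassily et al.\ \cite{bnsssu} obtain error $18\eps$ with failure probability $\delta/\eps$. Thus the logarithm in Theorem \ref{thm:main} was known to be removable. The order $\delta/\eps$ is necessary \cite[Theorem 4.1]{ns}. Our proof gives Theorem \ref{thm:main} with $4\eps$ in place of $9\eps$ and half the sample size. We chose these constants for brevity and do not claim that they improve on numerically optimized bounds such as those of \cite{snj}.

\subsection{What Follows for Iterative Algorithms?}

Suppose that $\A$ starts from a hypothesis $Y_0$ independent of $S$, computes $Y_j=M_j(Y_{j-1},S)$ with fresh randomness for $j=1,\dots,T$, and returns $Y_T$. Suppose also that $M_j(y,\cdot)$ is $(\eps_0,\delta_0)$-differentially private for all $j$ and $y$, where $\eps_0>0$. The advanced composition theorem (\cite{drv}; see \cite[Theorem 3.20]{dr}) states that, for any $\tilde\delta\in(0,1)$, the algorithm $\A$ is $(\eps,\delta)$-differentially private with
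\begin{equation}
\label{eq:comp}
\eps=\eps_0\sqrt{2T\ln(1/\tilde\delta)}+T\eps_0(e^{\eps_0}-1),\qquad \delta=T\delta_0+\tilde\delta.
\end{equation}
Theorem \ref{thm:all} therefore has the following immediate consequence.

\begin{corollary}[Generalization Bound for Iterative Algorithms]
Such an algorithm satisfies eq.~\eqref{eq:all} with the parameters in eq.~\eqref{eq:comp}.
\end{corollary}

\begin{remark}
The composition theorems of \cite{hwt} are separate from Theorem \ref{thm:main}, and we neither use nor reprove them. In fact, the value of $\delta'$ in \cite[Corollary 2]{hwt} is too small in general. For $\eps_0=1$, $T=100$, and $\delta_0=\tilde\delta=10^{-4}$, it has $\lceil\eps'/\eps_0\rceil=90$ and $\delta'\le(91+\frac{20}{1+e})10^{-4}<0.0097$. Now let each iteration output an encoding of $z_1$ with probability $\delta_0$ and otherwise return its input, where $Y_0$ encodes no example. Each iteration is $(0,\delta_0)$-differentially private. Yet $Y_T$ encodes $z_1$ with probability $1-(1-\delta_0)^T>0.0099$, and this output has probability zero once $z_1$ is changed.
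\end{remark}

\section{Application in Low-Sensitivity Statistics}
\label{sec:app}

The methods of \cite{bnsssu,jung} also cover statistics that are not sample averages. So does the recursion, once the statistic is split into its Doob martingale increments as in \cite[Appendix A.1]{jung}. The proof is in Appendix \ref{app:sens}.

\begin{theorem}[Generalization Bound for Low-Sensitivity Statistics]
\label{thm:sens}
Let $\mathcal Z$ and $\mathcal H$ be standard Borel spaces. Let $q:\mathcal H\times\mathcal Z^N\to\mathbb R$ be a measurable function that changes by at most $1/N$ when one example is changed. Then Lemma \ref{lem:rec} and Theorem \ref{thm:all} hold for
\[
G(h,S)=q(h,S)-\E_{S'\sim\mathcal D^N}\,q(h,S').
\]
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The exchange of one example, which proves that private algorithms generalize on average, also proves that they generalize with high probability. Applied on a tail event, it gives a linear recursion for the tail probability. Solving the recursion yields the bound of He, Wang, and Tao with smaller constants.

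\appendix

\section{Proofs of the Generalization Bounds}
\label{app:main}

Appendix \ref{app:rec} proves the recursion, and Appendix \ref{app:iter} derives both bounds from it.

\subsection{Proof of Lemma \ref{lem:rec}}
\label{app:rec}

\begin{proof}
Let $z\sim\mathcal D$ be a fresh example, and let $S^i$ be $S$ with $z_i$ replaced by $z$. Every measurable $f:\mathcal H\times\mathcal Z^N\to[0,1]$ satisfies
\begin{equation}
\label{eq:swap}
\E f(\A(S),S)\le e^{\eps}\,\E f(\A(S^i),S)+\delta=e^{\eps}\,\E f(\A(S),S^i)+\delta.
\end{equation}
For the inequality, condition on $S$ and $z$, apply Definition \ref{def:dp} to the set $\{h:f(h,S)>u\}$, and integrate over $u\in[0,1]$. The equality holds because $(S,S^i)$ and $(S^i,S)$ have the same law.

Choose $f(h,S)=l(h,z_i)\,\ind\{G(h,S)\ge t\}$. Write $h=\A(S)$ and
\[
I=\ind\{G(h,S)\ge t\},\qquad J=\ind\{G(h,S)\ge t-1/N\}.
\]
Since $G(h,S^i)\le G(h,S)+1/N$, we have $f(h,S^i)\le l(h,z)J$. Since $z$ is independent of $(h,S)$, we have $\E[l(h,z)J]=\E[\R(h)J]$. Averaging eq.~\eqref{eq:swap} over $i$ therefore gives
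\[
\E\big[\hat\R_S(h)\,I\big]\le e^{\eps}\,\E\big[\R(h)\,J\big]+\delta.
\]
Because $I\le J$ and $\R(h)\le1$, we also have
\[
\E\big[(1-\R(h))\,I\big]\le e^{\eps}\,\E\big[(1-\R(h))\,J\big].
\]
Adding the two inequalities yields
\[
(1+t)\,p(t)\le\E\big[(1+G(h,S))\,I\big]\le e^{\eps}\,\E[J]+\delta=e^{\eps}\,p(t-1/N)+\delta.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:all} and \ref{thm:main}}
\label{app:iter}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Since $|G|\le1$, we may assume $\eps\le1/4$. Then $e^{2\eps}\le1+3\eps$, by convexity and $\sqrt e<7/4$. For $t\ge3\eps$, Lemma \ref{lem:rec} thus gives
\[
p(t)\le e^{-\eps}\,p(t-1/N)+e^{-2\eps}\delta.
\]
Let $m=\lceil N\eps\rceil$, and apply this at the points $t=4\eps-j/N$ for $j=0,\dots,m-1$, all of which exceed $3\eps$. Using $p\le1$ and then $e^{\eps}-1\ge\eps$, we obtain
\[
p(4\eps)\le e^{-m\eps}+\frac{e^{-2\eps}\delta}{1-e^{-\eps}}\le e^{-N\eps^2}+\frac{e^{-\eps}\delta}{\eps}.
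\]
Replacing $l$ by $1-l$ changes the sign of $G$, so the other tail obeys the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the claim with $4\eps$ in place of $9\eps$, assuming only $N\eps^2\ge\ln\frac{16}{e^{-\eps}\delta}$. If $1/4<\eps<2$, the failure probability is zero and the claimed bound on it is positive. If $\eps\le1/4$, Theorem \ref{thm:all} gives
\[
\PP\big[\,|G(\A(S),S)|\ge4\eps\,\big]\le\frac{e^{-\eps}\delta}{\eps}\left(2+\frac\eps8\right)<\frac{e^{-\eps}\delta}{\eps}\ln\left(\frac2\eps\right),
\]
because $2+\frac1{32}<\ln8$.
\end{proof}

\section{Proof of Theorem \ref{thm:sens}}
\label{app:sens}

\begin{proof}
As before, $|G|\le1$, and one example changes $G$ by at most $1/N$. For fixed $h$, let $q_i(h,z_1,\dots,z_i)$ be the average of $q$ over independent draws of the last $N-i$ examples. Put
\[
a_i=\inf_{w\in\mathcal Z}q_i(h,z_1,\dots,z_{i-1},w),\qquad l_i=N(q_i-a_i),\qquad r_i=N(q_{i-1}-a_i).
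\]
These functions of $(h,S)$ are universally measurable, which suffices for eq.~\eqref{eq:swap}. The sensitivity assumption gives $l_i\in[0,1]$. Since $a_i$ does not depend on $z_i$, we have $r_i(h,S)=\E_z\,l_i(h,S^i)\in[0,1]$. Telescoping gives $G=\frac1N\sum_{i=1}^N(l_i-r_i)$.

Apply eq.~\eqref{eq:swap} to $f=l_i\,\ind\{G\ge t\}$. With $h$, $I$, and $J$ as in Appendix \ref{app:rec}, we have $f(h,S^i)\le l_i(h,S^i)J$, and hence $\E[l_iI]\le e^{\eps}\E[r_iJ]+\delta$. Adding $\E[(1-r_i)I]\le e^{\eps}\E[(1-r_i)J]$ and averaging over $i$ gives
\[
(1+t)\,p(t)\le\E[(1+G)I]\le e^{\eps}\,p(t-1/N)+\delta.
\]
The proof of Theorem \ref{thm:all} now applies unchanged, with $-q$ in place of $q$ for the other tail.
\end{proof}

\end{document}
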